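# False Jumps in the Optimal Estimate of a Monotonic Trend

Claude

*Autonomous unpublished manuscript*

***Abstract*— The second-order monotonic trend estimator splits a time series into a convex part and upward jumps, which are read as failure events. We ask how many of these jumps are false. Let the $N$ samples have white Gaussian noise of variance $\sigma^2$, let $\rho$ be the jump penalty, and put $L=\rho^2/\sigma^2$. We use a flat prior on the initial state and exclude a terminal segment whose length is set by the ratio of the two penalties. For every convex trend with $k$ upward jumps, the expected number of false jumps is at most a constant times $N/L+(k+1)\log(2+L)$. Neither term can be removed. Suppose also that $L$ is large, true jumps are rare, the excluded segment is short, and the slope changes slowly. Then false jumps occur at the asymptotic rate $32v^3\sigma^2/\rho^2\approx0.586\,\sigma^2/\rho^2$ per sample, where $v$ is the variance of Chernoff's distribution. This rate does not depend on the slope of the trend.**

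## I. INTRODUCTION

This paper studies false alarms in the trending of irreversible damage. Gorinevsky [6] models such damage by a second-order monotonic random walk and estimates it by Quadratic Programming. The estimate is a convex curve, describing gradual wear, plus upward jumps, describing failure events. The sparsity analysis in [6] concerns separated events and vanishing noise. It does not say how many failure events are reported in error at a given noise level.

Results for first-order models suggest a poor answer. Isotonic regression turns a noisy line into a staircase, and the number of steps grows with the slope; see Meyer and Woodroofe [9] and Groeneboom [7]. A total variation penalty does not prevent this. Rojas and Wahlberg [12] show that the fused lasso creates false change points between consecutive jumps of the same sign. Later work on that estimator gives approximate recovery after filtering [8], and pointwise limit laws for piecewise constant signals with a penalty of order $\sqrt N$ [5].

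The estimator of [6] is a one-sided relative of total generalized variation [2]. The jump sets of such regularizers have been studied in a deterministic continuum setting [4], [10]. In statistics, Pein [11] combines the fused lasso with a smooth component and removes false jumps in a second stage. We know of no earlier bound on the number of false jumps that holds uniformly over an unknown convex trend, and of no exact false jump rate for a decomposition of this kind.

We show that the second-order estimator regulates its own false alarms. Its optimality conditions are those of isotonic regression with an adjustable slope, and they fix the average gap between the cumulative data and the cumulative fit. The slope error settles at the value that produces this gap.

The contribution is threefold. All three results assume a flat initial prior and exclude a terminal segment defined in Section III.

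- Theorem 1 shows that small bounded noise produces no false jump, even when true events are adjacent.
- Theorem 2 bounds the expected number of false jumps in white Gaussian noise. It holds for every tuning, with no condition on the convex part or on the sizes and spacing of the jumps.
- Theorem 3 gives the exact asymptotic rate for large $L$, rare jumps, a short terminal segment and slowly changing slope. It also identifies the order of curvature at which this law ends.

The dual variable is used as in [12]. The constants for isotonic regression come from [7], [9].

## II. ISOTONIC TRENDING

This section collects the facts about first-order trending that serve as a baseline.

Intervals are sets of consecutive integers. If $I$ has $h$ points, $I^+$ denotes $I$ extended by $h$ points on each side. We write $\Delta w(t)=w(t+1)-2w(t)+w(t-1)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ are absolute, except that they may depend on fixed parameters $p,\theta,\varepsilon$.

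Let $e(t)$, $t\in\mathbb Z$, be independent $N(0,\sigma^2)$ variables. Define $W(0)=0$ and $W(t)-W(t-1)=e(t)$. Isotonic regression of a noisy line with slope $A>0$ is described by the greatest convex minorant $\Phi_A$ of
$$X_A(t)=W(t)+At^2/2 .$$
The gap $\Gamma_A=X_A-\Phi_A$ and the step sizes $z_A=\Delta\Phi_A$ satisfy
$$\Gamma_A\ge0,\qquad z_A\ge0,\qquad \Gamma_Az_A=0,\qquad \Delta(\Gamma_A-W)=A-z_A. \tag{1}$$
A *vertex* is a time with $z_A>0$. Almost surely the vertices are exactly the zeros of $\Gamma_A$. The sequences $e,\Gamma_A,z_A$ are jointly stationary, for all $A$ together. If the minorant is taken over a finite interval, (1) holds at its interior points, and $A=0$ is allowed.

*Lemma 1:* For all $A>0$ and $p\ge1$, $\|\Gamma_A(0)\|_p\le C\sigma^{4/3}A^{-1/3}$. Now let $I$ have $h$ points and let $A=\sigma h^{-3/2}$. Let $V(I)$ count the points of $I$ where $X_A$ meets its greatest convex minorant over $I^+$. Then
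$$\|V(I)\|_p\le C,\qquad \big\|\max\nolimits_{I^+}\Gamma_A\big\|_p\le C\sigma\sqrt h .$$

Let $B$ be a two-sided Brownian motion. The variable $Z=\arg\max_x\{B(x)-x^2\}$ has Chernoff's distribution, with variance $v=0.263559\ldots$ [7]. Given $\rho>0$, put
$$L=\frac{\rho^2}{\sigma^2},\qquad A_*=\frac{16v^3\sigma^4}{\rho^3},\qquad c_*=32v^3\approx0.586,$$
and write $\Gamma^\theta$ for $\Gamma_{\theta A_*}$. Dyadic intervals have the form $[j2^i+1,(j+1)2^i]$. For $L\ge1$, a *cell* is a dyadic interval whose length is the power of two in $(L/2,L]$.

*Lemma 2:* Fix $\theta\in(0,2]$ and let $A=\theta A_*$.

(a) As $L\to\infty$, $\ E\Gamma^\theta(0)/\rho\to\theta^{-1/3}$ and $L\,P(z_A(0)>0)\to c_*\theta^{2/3}$.

(b) The average of $\Gamma^\theta/\rho$ over a cell, and the number of vertices in a cell, have bounded second moments. For each of them, the average over $n$ consecutive cells minus its mean tends to zero in $L^1$ as $n\to\infty$. Both statements are uniform in $L\ge1$.

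Part (a) is a discrete version of [7, Lemma 2.4 and Remark 2.7]. Both lemmas are proved in Appendix A.

We also use the maximal ergodic theorem. For a stationary sequence $Y_i\ge0$, the variable $Y^*=\sup_j j^{-1}\sum_{i=0}^{j-1}Y_i$ satisfies $P(Y^*\ge x)\le EY_0/x$, and $\|Y^*\|_p\le C\|Y_0\|_p$ for $p>1$.

## III. MONOTONIC TRENDING

The data are $y(t)=f(t)+e(t)$ for $1\le t\le N$, where $N\ge3$ and
$$f(t+1)-f(t)=b(t)+u(t),\qquad b\text{ nondecreasing},\qquad u\ge0. \tag{2}$$
Let $J=\{t:u(t)>0\}$ be the set of true jumps, and let $k=|J|$. The estimate $(\hat f,\hat b,\hat u)$ has the form (2) and solves
$$\frac12\sum_{t=1}^N\big(y(t)-\hat f(t)\big)^2+\rho\sum_{t=1}^{N-1}\hat u(t)+\mu\big(\hat b(N-1)-\hat b(1)\big)\to\min, \tag{3}$$
with $\rho>0$ and $\mu\ge0$. This is problem (13)–(14) of [6] with $b=\alpha x_1$, $\rho=\rho_2$, $\mu=\rho_1/\alpha$ and $Q_0=0$. We fix any measurable choice of minimizer.

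A *kink* is a time with $\hat b(t+1)>\hat b(t)$. A *reported jump* is a time with $\hat u(t)>0$. It is *false* if $u(t)=0$.

A unit ramp over the last $j$ samples costs $\mu$ as a kink and $\rho j$ as jumps. Near the end of the record, therefore, the criterion itself prefers jumps. We put
$$N_0=N-8\mu/\rho,\qquad F=\text{the number of false jumps at times }t\le N_0 .$$
The total number of false jumps is at most $F+8\mu/\rho$.

### Optimality conditions

Define the slope error $a=b-\hat b$ and the dual sequences
$$G(t)=\rho+\sum_{s=1}^t\big(y(s)-\hat f(s)\big),\qquad R(t)=\sum_{s=t+1}^{N-1}\big(G(s)-\rho\big).$$
Varying $\hat f(1)$ gives $G(0)=G(N)=\rho$. The derivative of (3) in $\hat u(t)$ is then $G(t)$. Hence, for $1\le t\le N-1$,
$$G\ge0,\qquad G\hat u=0,\qquad \Delta(G-W)=a+u-\hat u. \tag{4}$$
This is (1) with the slope $A$ replaced by $a+u$.

Adding a constant to $\hat b$ gives $R(0)=0$, that is,
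$$\sum_{t=1}^{N-1}G(t)=\rho(N-1). \tag{5}$$
Varying the increments of $\hat b$ gives $R\ge-\mu$, with equality at kinks. Let $r$ be a kink or $N-1$, and let $l$ be a kink or $0$. Subtracting values of $R$, we obtain
$$\sum_{t=s}^r(G(t)-\rho)\ge-\mu\,1_{\{r=N-1\}}\qquad(1\le s\le r), \tag{6}$$
$$\sum_{t=l+1}^s(G(t)-\rho)\le\mu\,1_{\{l=0\}}\qquad(l<s\le N-1). \tag{7}$$
In particular, $G(r)\ge\rho\ge G(r+1)$ at every kink.

The error $a$ can decrease only at a kink. Let $1\le s\le\min(N_0,N-1)$, and let $r$ be the first kink at or after $s$, or $N-1$ if there is none. Since $N-s\ge8\mu/\rho$, we get
$$a\ge a(s)\text{ on }[s,r],\qquad G(r+1)\le\rho,\qquad \frac1{r+1-s}\sum_{t=s}^rG(t)\ge\frac{7\rho}8. \tag{8}$$

### Comparison with isotonic regression

Part (b) of the next lemma is a discrete form of the quadratic growth estimate for the obstacle problem [3].

*Lemma 3:* Let $(\Gamma,z)$ satisfy (1) with slope $A$ on $[p,q]\subset[0,N]$, and let $\kappa\ge0$. If $a+u\ge A+\kappa$ on $(p,q)$, put $w=G-\Gamma$. If $a+u\le A-\kappa$ on $(p,q)$, put $w=\Gamma-G$. In either case:

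(a) The positive part $w_+$ is convex on $[p,q]$.

(b) If $w(t)>0$ at an interior point, then for one choice of sign, $w(t\pm j)\ge\kappa j^2/2$ for all $j\ge1$ with $t\pm j\in[p,q]$.

In the first case we also have:

(c) If $G\le\Gamma$ at $t-1,t,t+1$, where $t$ is interior and $z(t)>0$, then $\hat u(t)>0$.

*Proof.* In the first case, $w(t)>0$ forces $\hat u(t)=0$, so $\Delta w(t)=a+u-A+z\ge\kappa$. In the second case it forces $z(t)=0$, so $\Delta w(t)=A-a-u+\hat u\ge\kappa$. This gives (a).

For (b), one of the differences $w(t\pm1)-w(t)$ is at least $\kappa/2$. Each further difference in that direction exceeds the previous one by at least $\kappa$.

In (c), $G(t)=\Gamma(t)=0$. Hence $0\ge\Delta(G-\Gamma)(t)\ge z(t)-\hat u(t)$. Q.E.D.

## IV. ANALYSIS OF FALSE JUMPS

### Small bounded noise

For a constant trend, scaling the noise and both penalties by one factor leaves the support of the estimate unchanged. The small-noise support statement in [6, Theorem 2] therefore has to be read with the noise small relative to the penalty. The following deterministic result gives such a condition for false jumps.

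*Theorem 1:* If $\max_{1\le t\le N}|e(t)|\le\rho/N^2$, then $\hat u(t)\le u(t)$ for all $t\le N_0$. In particular, $F=0$.

*Proof.* Put $\gamma=\rho/N^2$, so that $|\Delta W|\le2\gamma$. Suppose $\hat u(s)>u(s)$ with $s\le N_0$. Then $G(s)=0$, so $\Delta G(s)\ge0$, and (4) gives $a(s)>-2\gamma$.

Take $r$ as in (8), and let $n=r+1-s$. On $[s,r]$ we have $\Delta G\ge-4\gamma$ wherever $G>0$. The positive part of $G(s+i)-2\gamma i(n-i)$ is therefore convex on $0\le i\le n$. Its end values are $0$ and at most $\rho$. The average of $G$ over $[s,r]$ is thus at most $\rho/2+\gamma n^2/3\le5\rho/6$, contradicting (8). Q.E.D.

### A uniform bound for noisy data

From now on the noise is Gaussian, as in Section II.

*Theorem 2:* (a) There is an absolute constant $C$ such that, for every trend (2) and all $\sigma,\rho>0$ and $\mu\ge0$,
$$EF\le C\Big(\frac NL+(k+1)\log(2+L)\Big).$$
(b) There are absolute constants $K,c>0$ with the following property. Let $\mu=0$, $L\ge1$, $k\ge2$, and $N=(k+1)d$ with an integer $d\ge KL$. Let $b$ be constant and $J=\{d,2d,\dots,kd\}$. If the jumps are large enough, then $EF\ge ck\log(2+L)$.

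Part (b) is proved in Appendix B. Part (a) rests on the next lemma, which bounds the slope error near a reported jump in terms of the noise alone.

*Lemma 4:* Let $1\le s\le\min(N_0,N-1)$, $G(s)\le\rho/2$ and $a(s)\ge A>0$. Then $\Gamma_A$ has average at least $\rho/8$ over some interval starting at $s$.

*Proof.* Take $r$ as in (8). By Lemma 3(a), $(G-\Gamma_A)_+$ is convex on $[s,r+1]$. Its end values are at most $\rho/2$ and $\rho$, so its average over $[s,r]$ is at most $3\rho/4$. The average of $G$ is at least $7\rho/8$. Q.E.D.

*Proof of Theorem 2(a).* For $L<1$ the bound follows from $F\le N$, so assume $L\ge1$. Let $S=J\cup\{\lfloor N_0\rfloor+1\}$. Call a dyadic interval $I$ *admissible* if $I\subset[1,N_0]$ and $I^+\cap S=\emptyset$. Write $F(I)$ for the number of reported jumps in $I$.

*Step 1: good intervals.* Let $I$ be admissible with length $h\le L$. Put $A=\sigma h^{-3/2}$, and let $\Omega$ be the oscillation of $W$ on $I^+$. Call $I$ *good* if

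- every interval starting in $I^+$ has $\Gamma_A$-average less than $\rho/8$, and
- $\Omega+\frac98\sigma\sqrt h\le\rho/6$.

Otherwise call it *bad*.

Let $Y_i$ be the maximum of $\Gamma_A$ on $I^++3hi$. Every average in the first condition is at most $3Y^*$. By Lemma 1 and the maximal ergodic theorem, $\|Y^*\|_{16}\le C\sigma\sqrt h$. Also $\|\Omega\|_{16}\le C\sigma\sqrt h$. Markov's inequality gives
$$P(I\text{ is bad})\le C(h/L)^8. \tag{9}$$
If $I$ is good, the second condition shows that $X_A$ stays within $\rho/6$ of its chord over any subinterval of $I^+$.

*Step 2: jumps in a good interval.* Let $I$ be good, and let $G(t)=0$ for some $t\in I$. Let $p$ be the last point of $I^+$ before $t$ with $G>\rho/2$, or the left end of $I^+$ if there is none. Define $q>t$ in the same way. Since $G(0)=G(N)=\rho$, we have $[p,q]\subset[0,N]$.

On $(p,q)$ we have $u=0$, and $a<A$ by Lemma 4. By (4), $G-X_A$ is concave on $[p,q]$. As $G(t)=0$, the chord of $G$ over $[p,q]$ is at most $\rho/6$ at $t$.

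This rules out that both $G(p)$ and $G(q)$ exceed $\rho/2$. Suppose exactly one does. The other point is then an end of $I^+$, at distance at least $h$ from $t$. The large value has weight more than $1/3$ in the chord, which is again impossible. Thus $[p,q]=I^+$, and
$$G\le\rho/2\quad\text{and}\quad a<A\quad\text{on }I^+. \tag{10}$$
Now $X_A-G$ is a convex minorant of $X_A$ on $I^+$, and it meets $X_A$ at each zero of $G$. Hence $F(I)\le V(I)$ for every good $I$.

*Step 3: one admissible interval.* Let $I_0$ be admissible with length $m\le L$. All its dyadic subintervals are admissible. Assign each point of $I_0$ to the largest good dyadic subinterval containing it, or to its singleton if there is none. The assigned interval is $I_0$ or has a bad parent.

Put $V'(I)=V(I)$, except that $V'=1$ for singletons. Then
$$F(I_0)\le V'(I_0)+\sum_{I\subsetneq I_0}V'(I)\,1_{\{\text{the parent of }I\text{ is bad}\}}.$$
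By Hölder's inequality, Lemma 1 and (9), a term of length $h$ has $L^2$ norm at most $C(h/L)^2$. Summing over powers of two,
$$\|F(I_0)\|_2\le C+C\sum_{h<m}\frac mh\Big(\frac hL\Big)^2\le C. \tag{11}$$

*Step 4: covering.* Fix a power of two $m\le L$, and consider the times in $[1,N_0]$ that lie in no admissible interval of length $m$. At most $3(k+1)$ of them are within distance one of $S$. Each of the others lies in an admissible interval of length $h<m$ whose parent is not admissible. There are at most $6(k+1)$ such intervals for each $h$. By (11), the expected number of reported jumps at all these times is at most
$$C(k+1)\log(2+L). \tag{12}$$
Take $m$ to be the cell length. There are at most $2N/L$ admissible cells, and (11) applies to each. Q.E.D.

### The exact rate

The critical curvature is $\omega_*=\sigma L^{-5/2}$.

*Theorem 3:* Consider a sequence of problems with
$$L\to\infty,\qquad (k+1)\log L=o(N/L),\qquad \mu=o(\rho N).$$
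(a) If $b(N-1)-b(1)=o(N\omega_*)$, then
$$E\Big|\frac LNF-32v^3\Big|\to0 .$$
Moreover, for each $\varepsilon>0$, the expected fraction of times with $|b(t)-\hat b(t)-A_*|>\varepsilon A_*$ tends to zero.

(b) If $\min_t\big(b(t+1)-b(t)\big)/\omega_*\to\infty$, then $EF=o(N/L)$.

In regime (a), the estimator underestimates the wear rate by $16v^3\sigma^4/\rho^3$ at most times, however steep the trend is. The choice $\rho=\sigma\sqrt{c_*T}$ gives asymptotically one false event per $T$ samples.

For a fixed smooth, strongly convex curve sampled at $N$ points with fixed $\sigma$, the change from (a) to (b) occurs at $\rho\asymp N^{2/5}$. We do not determine the constant at critical curvature, where Theorem 2 still gives an upper bound.

*Proof of (a).* Fix $\varepsilon\in(0,1/4)$. We say that a random quantity is $o(x)$ if its expected absolute value is $o(x)$. Call a random subset of $[1,N-1]$ *simple* if it is a union of at most $n_N$ intervals, for a deterministic $n_N=o(N/L)$.

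*Step 1: averaging.* By the Cauchy–Schwarz inequality and Lemma 1, the sum of $\Gamma^\theta$ over a random set of size $o(N)$ is $o(N\rho)$. For simple $T$ we claim that
$$\sum_{t\in T}\Gamma^\theta(t)=\theta^{-1/3}\rho|T|+o(N\rho). \tag{13}$$
Group the cells into consecutive runs of $n$ cells. For fixed $n$, the runs cut by an endpoint of $T$ have total length $o(N)$. By Lemma 2, the expected error from all other runs is at most $(\eta_n+o(1))N\rho$, where $\eta_n\to0$. Letting $n\to\infty$ proves (13).

*Step 2: comparison.* For simple $T$ we claim:

- If $a+u\ge(\theta+\varepsilon)A_*$ on $T$, only $o(N/L)$ cells contain a point of $T$ with $G>\Gamma^\theta$.
- If $a+u\le(\theta-\varepsilon)A_*$ on $T$, only $o(N/L)$ cells contain a point of $T$ with $G<\Gamma^\theta$.

Let $n$ be $K$ times the cell length, for a fixed integer $K\ge1$. Only $o(N/L)$ cells are within distance $n$ of an endpoint of $T$. In every other offending cell, choose an offending point $t$.

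In the first case, Lemma 3(b) gives $\sum_{|j|\le n}G(t+j)\ge\varepsilon A_*n^3/6$. Each time belongs to at most $2K+2$ of these windows. By (5), the number of chosen points is at most
$$\frac{CK\rho N}{A_*n^3}\le\frac{CN}{K^2L}.$$
The second case is the same in expectation, with $G$ replaced by $\Gamma^\theta$ and (5) replaced by $E\sum_{t<N}\Gamma^\theta(t)\le C\rho N$. Letting $K\to\infty$ proves both claims.

*Step 3: the slope error.* The total upward variation of $a$ is at most $b(N-1)-b(1)=o(A_*N/L)$. This variation is the integral over $x$ of the number of upcrossings of the level $x$. We can therefore choose levels
$$x_-\in[(1-3\varepsilon)A_*,(1-2\varepsilon)A_*],\qquad x_+\in[(1+2\varepsilon)A_*,(1+3\varepsilon)A_*],$$
which are not values of $a$, such that $T_-=\{a<x_-\}$ and $T_+=\{a>x_+\}$ are simple.

Each maximal interval of $T_-$ starts at time $1$ or just after a kink. Apply (7), then Step 2 on $T_-\setminus J$, then Step 1:
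$$\rho|T_-|+\mu\ \ge\ \sum_{T_-}G\ \ge\ \sum_{T_-}\Gamma^{1-\varepsilon}-o(N\rho)\ =\ (1-\varepsilon)^{-1/3}\rho|T_-|-o(N\rho).$$
Hence $|T_-|=o(N)$.

Each maximal interval of $T_+$ ends at a kink or at $N-1$. Put $w=G-\Gamma^{1+\varepsilon}$. By Step 2, $w>0$ at only $o(N)$ points of $T_+$. Delete from each maximal interval its initial run of such points, and call the remaining simple set $T'$.

Each maximal interval $[p,r]$ of $T'$ has $w(p)\le0$ and $w(r+1)\le\rho$. By Lemma 3(a), $w\le\rho$ on $T'$. Thus $\sum_{T'}w_+=o(N\rho)$. By (6) and (13),
$$\rho|T'|-\mu\ \le\ \sum_{T'}G\ \le\ (1+\varepsilon)^{-1/3}\rho|T'|+o(N\rho).$$
Hence $|T'|=o(N)$, and so $|T_+|=o(N)$. Since $\varepsilon$ is arbitrary, the assertion about the slope follows.

*Step 4: counting.* Let $T_0$ consist of the times $t\le N_0$ in $[1,N-1]$ that are outside $T_-\cup T_+\cup J$. It is simple and omits $o(N)$ times. On it, $u=0$ and $|a-A_*|\le3\varepsilon A_*$.

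Call a cell *regular* if it and both its neighbors lie in $T_0$ and satisfy
$$\Gamma^{1+4\varepsilon}\le G\le\Gamma^{1-4\varepsilon}.$$
By Step 2, only $o(N/L)$ of the cells meeting $[1,N]$ are not regular.

In a regular cell, every reported jump is false. It is a zero of $G$, and hence a vertex for the slope $(1+4\varepsilon)A_*$. Conversely, by Lemma 3(c), every vertex for the slope $(1-4\varepsilon)A_*$ is a reported jump.

The other cells contain $o(N/L)$ vertices for either slope, by Lemma 2(b) and the Cauchy–Schwarz inequality. They contribute $o(N/L)$ to $F$, by the same inequality with (11), and by (12). Lemma 2 now gives
$$c_*(1-4\varepsilon)^{2/3}-o(1)\le\frac LNF\le c_*(1+4\varepsilon)^{2/3}+o(1).$$
Let $\varepsilon\to0$. Q.E.D.

*Proof of (b).* Put $\omega=\min_t(b(t+1)-b(t))$. Let $h\ge2$ be the smallest power of two with $\omega h^3\ge6\rho$. Then $h=o(L)$.

Suppose that a good admissible interval $I$ of length $h$ contains a reported jump. By (10), $I^+$ contains no kink, so $a$ increases by at least $\omega$ at each step of $I^+$. Let $p$ be the left end of $I^+$. Since $a<A$ at the right end, $a\le A-\omega h$ on $[p,p+h]$.

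Thus $\Delta(G-X_A)\le-\omega h$ on $(p,p+h)$. Comparison with the chord gives
$$G(p+h/2)\ge\frac{\omega h^3}8-\frac\rho6>\frac\rho2,$$
contradicting (10). So good intervals of length $h$ contain no reported jump. By (9), (11) and (12),
$$EF\le C\frac Nh\Big(\frac hL\Big)^4+C(k+1)\log(2+L)=o(N/L).$$
Q.E.D.

## REFERENCES

[1] Abramson, J. and Pitman, J., "Concave majorants of random walks and related Poisson processes," arXiv:1011.3262.

[2] Bredies, K., Kunisch, K., and Pock, T., "Total generalized variation," *SIAM J. Imaging Sciences*, Vol. 3, 2010.

[3] Caffarelli, L. A., "The obstacle problem revisited," *J. Fourier Analysis and Applications*, Vol. 4, 1998.

[4] Chambolle, A. and Łasica, M., "Inclusion and estimates for the jumps of minimizers in variational denoising," arXiv:2312.01900.

[5] Ghoshal, D., Goswami, S., and Chatterjee, S., "Limit distribution theory for univariate total variation denoising," arXiv:2612.47023.

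[6] Gorinevsky, D., "Optimal estimate of monotonic trend with sparse jumps," *American Control Conference*, 2007.

[7] Groeneboom, P., "Vertices of the least concave majorant of Brownian motion with parabolic drift," *Electronic J. Probability*, Vol. 16, 2011. Numbering follows arXiv:1011.0028.

[8] Lin, K., Sharpnack, J., Rinaldo, A., and Tibshirani, R. J., "Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates," arXiv:1606.06746.

[9] Meyer, M. and Woodroofe, M., "On the degrees of freedom in shape-restricted regression," *Annals of Statistics*, Vol. 28, 2000, pp. 1083–1104.

[10] Papafitsoros, K. and Bredies, K., "A study of the one dimensional total generalised variation regularisation problem," *Inverse Problems and Imaging*, Vol. 9, 2015.

[11] Pein, F., "Change-point regression with a smooth additive disturbance," arXiv:2112.03878.

[12] Rojas, C. R. and Wahlberg, B., "On change point detection using the fused lasso method," arXiv:1401.5408.

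## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

We use the following result [1, Theorem 1], which goes back to Sparre Andersen, Spitzer and Goldie. Consider a random walk with $n$ independent, identically and continuously distributed increments. The face lengths of its convex minorant, unordered, have the law of the cycle lengths of a uniform permutation of $n$ objects. Given the lengths, the face increments are independent, and each has the law of the walk at the corresponding length.

*Proof of Lemma 1.* Put $M(t)=\max_i\{W(t)-W(i)-A(i-t)^2/2\}$. The line through $(t,X_A(t)-M(t))$ with slope $At$ lies below $X_A$. Hence $\Gamma_A(t)\le M(t)$.

With $h=(\sigma/A)^{2/3}$, realize $W(t)=\sigma\sqrt h\,B(t/h)$. Then
$$M(t)\le\sigma\sqrt h\,\max_{x'}\{B(x)-B(x')-(x'-x)^2/2\},\qquad x=t/h .$$
The supremum of this maximum over a bounded range of $x$ has all moments. This proves both bounds on $\Gamma_A$.

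To bound $V(I)$, subtract a line from $X_A$ so that the parabola is centered in $I^+$. The squared means of the increments then sum to at most $27\sigma^2/4$. Their likelihood ratio with respect to centered increments has second moment at most $e^{27/4}$. By the Cauchy–Schwarz inequality, it suffices to bound all moments of $V(I)$ when $A=0$.

Let $H(\lambda)$ count the faces over $I^+$ whose slope lies in $[-\lambda,\lambda]$. In a uniform permutation, the expected number of ordered $j$-tuples of distinct cycles with lengths $i_1,\dots,i_j$ is at most $1/(i_1\cdots i_j)$. The $j$th factorial moment of $H(\lambda)$ is therefore at most
$$\Big(\sum_{i=1}^{3h-1}\frac{P(|W(i)|\le i\lambda)}i\Big)^j\le\Big(\frac{4\lambda\sqrt h}\sigma\Big)^j .$$
Let $\Omega$ be the oscillation of $W$ on $I^+$. By convexity, a face with both ends in $I$ has slope at most $\Omega/h$ in absolute value. Thus
$$V(I)\le1+\sum_{n\ge1}H(n\sigma/\sqrt h)\,1_{\{\Omega\ge(n-1)\sigma\sqrt h\}}.$$
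The Gaussian tail of $\Omega/(\sigma\sqrt h)$ and Hölder's inequality complete the proof. Q.E.D.

*Proof of Lemma 2(a).* Let $A/\sigma\to0$, and put $\ell=(2\sigma/A)^{2/3}$. Define the stationary sequence
$$\delta_A(t)=e(t)-\Gamma_A(t)+\Gamma_A(t-1)=\Phi_A(t)-\Phi_A(t-1)-A(t-\tfrac12).$$
It satisfies $\delta_A(t+1)-\delta_A(t)=z_A(t)-A$.

Realize $X_A(t)=\sigma\sqrt\ell\,(B(x)+x^2)$ at $x=t/\ell$. The rescaled minorants converge locally uniformly to the minorant of $B(x)+x^2$. This limit is almost surely differentiable at zero, and its derivative has the law of $2Z$ [7, Remark 2.7].

With $n=\lceil\ell\rceil$, convexity gives
$$|\Phi_A(1)-\Phi_A(0)|\le\frac{|X_A(n)|+|X_A(-n)|+\Gamma_A(0)}n .$$
Lemma 1 therefore supplies uniform integrability. For some constant $g$,
$$E\delta_A^2\sim4v\sigma^2/\ell,\qquad E\Gamma_A/(\sigma\sqrt\ell)\to g .$$

Let $\nu_A=P(z_A(0)>0)$. As a function of $e(1)$, the variable $\delta_A(1)$ is Lipschitz. Its derivative is the reciprocal length of the face over $[0,1]$, which has mean $\nu_A$ by stationarity. Gaussian integration by parts, as in [9], gives $Ee(1)\delta_A(1)=\sigma^2\nu_A$.

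For any $A'>0$, stationarity then yields
$$\sigma^2\nu_{A'}=Ee(1)\delta_{A'}(1)=E\delta_A\delta_{A'}+E\Gamma_A(A'-z_{A'}).$$
Taking $A'=A$ gives $\sigma^2\nu_A=E\delta_A^2+AE\Gamma_A$. For general $A'$, it follows that
$$\tfrac12E\delta_{A'}^2+A'E\Gamma_{A'}\le\tfrac12E\delta_A^2+A'E\Gamma_A .$$
Put $A'=\tau A$, divide by $\sigma^2/\ell$, and pass to the limit:
$$\tau^{2/3}(2v+2g)\le2v+2g\tau\qquad(\tau>0).$$
Equality holds at $\tau=1$, so the derivatives agree there. This gives $g=2v$. Hence $E\Gamma_A\sim2v\sigma\sqrt\ell$ and $\nu_A\sim8v/\ell$.

For $A=\theta A_*$ we have $\ell=L/(4v^2\theta^{2/3})$, which proves (a).

*Proof of Lemma 2(b).* Let $m$ be the cell length. Since $A\le\sigma m^{-3/2}$, every vertex in a cell $I$ is counted by $V(I)$: adding a convex function preserves the existence of a supporting line. Lemma 1 thus gives both second moment bounds.

The same bounds hold if the minorant is computed only over the cell extended by $2Km$ points on each side. These local variables form a sequence with a range of dependence determined by $K$. Their averages obey the law of large numbers in $L^2$, uniformly in $L$.

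The local and original variables agree if each of the two flanks contains a vertex. Put $n=Km$. If $(t-n,t+n)$ contains no vertex, then $\Phi_A$ is affine on $[t-n,t+n]$, and
$$An^2\le\Gamma_A(t-n)+\Gamma_A(t+n)+|2W(t)-W(t-n)-W(t+n)| .$$
The left side is at least a constant times $K^2\rho$. The right side has mean at most $C\sqrt K\rho$. The local and original variables therefore differ with probability $O(K^{-3/2})$.

By the Cauchy–Schwarz inequality, their $L^1$ distance tends to zero as $K\to\infty$, uniformly in $L$. This proves (b). Q.E.D.

## APPENDIX B: PROOF OF THEOREM 2(b)

For $0\le i\le k$, let $I_i=[id,(i+1)d]$. Let $\Gamma_i$ be the gap between $W$ and its convex minorant over $I_i$, and put $Y_i=\sum_{I_i}\Gamma_i$. The $Y_i$ are independent and identically distributed.

As $d\to\infty$, the ratio $Y_i/(\sigma d^{3/2})$ converges in law to the area between a Brownian path on $[0,1]$ and its convex minorant. This area is almost surely positive. We can therefore choose $K\ge4$ so that $P(Y_i\le4\rho d)\le1/32$ whenever $d\ge KL$ and $L\ge1$.

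Since $b$ is constant, $a$ is nonincreasing. The set $T=\{a<0\}$ is a final segment of $[1,N-1]$, and (7) gives $\sum_TG\le\rho|T|$.

Suppose that $T$ contains the interiors of exactly the last $j\ge1$ intervals $I_i$. Then $|T|\le2jd$. By Lemma 3(a) with $A=0$, we have $G\ge\Gamma_i$ on each of these intervals. Their $Y_i$ sum to at most $2j\rho d$, so at least half of them are at most $4\rho d$. By the maximal ergodic theorem, the probability that this happens for some $j$ is at most $1/16$. Outside this event, $a\ge0$ on $[1,kd]$.

Take the jumps so large that, with probability at least $15/16$, every $t\in J$ has $u(t)>2\rho N+|\Delta W(t)|$. Both conditions then hold on an event $\mathcal E$ of probability at least $7/8$.

On $\mathcal E$, the sequence $G$ vanishes on $J$. Indeed, $G(t)>0$ at a true jump would give $\Delta G(t)>2\rho N$ by (4), contradicting (5). Lemma 3(a) now gives $G\le\Gamma_i$ on $I_i$ for $1\le i\le k-1$. By Lemma 3(c), every interior vertex of these $k-1$ minorants is a false jump.

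Let $U$ be the number of these vertices. By the cycle representation in Appendix A, $U$ has the law of a sum of independent Bernoulli variables, with
$$EU=(k-1)\sum_{i=2}^d\frac1i\ge1,\qquad EU^2\le2(EU)^2 .$$
The Cauchy–Schwarz inequality gives
$$EF\ge E\,U1_{\mathcal E}\ge EU-\sqrt{EU^2/8}\ge\tfrac12EU\ge ck\log(2+L).$$
Q.E.D.
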